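# Short proofs of the statistical error bounds for weighted mean and median, with sharper constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allouche, Echenim, Gobet and Maurice proved a central limit theorem and three deviation theorems (heavy tails, sub-gamma tails, sub-Gaussian tails) for means and quantiles with random weights. We give short, self-contained proofs of all four results, under the same assumptions and with better constants in every deviation bound. An estimator deviates only if a certain sum of i.i.d. variables with nonpositive mean is nonnegative. We bound the probability of this event without centering the summands. Since a mean is controlled by an Orlicz norm, only small values of the Chernoff parameter are needed for light tails, and the sub-gamma and sub-Gaussian theorems become a single statement. Heavy tails require one additional truncation. No concentration inequality is quoted.

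KEYWORDS: weighted mean and quantile estimation; concentration inequalities; Bernstein-Orlicz norm; heavy tails

MSC2020: 60E15; 62G15; 62G30

## 1 Introduction

**Context.** A reference price for an asset traded on several platforms is usually a weighted mean or a weighted median of observed prices $P_1,\dots,P_n$. The weights $W_1,\dots,W_n$ are computed from traded volumes, so they are random, unbounded and dependent on the prices. The accuracy of these estimators is described by Theorems 2.2–2.5 of [Allouche et al., 2024]. The central one is the sub-gamma bound (their Theorem 2.4), on which their Robust Weighted Median rests. The purpose of this note is to simplify the proof of that theorem, and of the other three as well.

**State of the art for the error bounds.** Without weights, a quantile deviation is classically rewritten as an event about a sum [Serfling, 1980, Section 2.3]. Asymptotic normality of quantiles with importance sampling weights is studied in [Glynn, 1996]. For the four theorems considered here, the only proofs we know are those of [Allouche et al., 2024]. They rewrite each deviation in terms of a centered sum, and then follow four separate routes.

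- The sub-gamma bound passes from an Orlicz norm to a tail estimate [van de Geer and Lederer, 2013], and from there to all moments through Gamma integrals. It then applies Bernstein's inequality and inverts the resulting threshold.
- The sub-Gaussian bound uses even moments, symmetrization and a series estimate of the Laplace transform.
- The heavy-tail bound quotes the Fuk-Nagaev inequality.
- The limit theorem uses Lindeberg's theorem for triangular arrays.

**State of the art for the proof techniques.** Our main tool is the function $\phi(u)=e^u-1-u$, whose role in exponential bounds goes back at least to [Bennett, 1962]. The closest work to our light-tail argument is [Pinelis, 2022]. Pinelis avoids tail and moment estimates by taking $\phi$ as an Orlicz function and using $\phi(\lambda u)\le\lambda^2\phi(|u|)$ for $|\lambda|\le1$. He obtains a bound for centered sums with a Gaussian regime and an exponential regime. We borrow this device.

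For heavy tails, truncating the summands and splitting the Laplace transform between two moments is the method of [Fuk and Nagaev, 1971]; see also [Nagaev, 1979]. Tuning the Chernoff parameter to the target probability appears in [Rio, 2017] and [Mollenhauer and Fiedler, 2025], whose longer arguments reach the optimal Gaussian constant. Our proof of the quantile limit theorem adapts the variance argument of [Ghosh, 1971].

**Contributions.** We keep the elementary reduction to a sum, but do not center that sum. The simplifications are the following.

First, one pointwise inequality compares $\phi$ with every Bernstein-Orlicz function, including the sub-Gaussian one. The deviation to be controlled is the mean of the uncentered summand, which is at most a constant times its norm. The exponential regime therefore never occurs, and one short computation replaces both light-tail proofs.

Second, for heavy tails, not centering saves a factor $2^\kappa$. We spend it on a crude truncation, after which a single explicit Chernoff parameter gives the result.

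Last, the limit theorem is deduced from the ordinary i.i.d. Central Limit Theorem (CLT).

**Organization of the paper.** Section 2 states the results and checks that they contain the original ones. Section 3 concludes. Appendix A gives the complete proofs.

## 2 Main theoretical results

Theorems 2.2 and 2.3 below correspond to the theorems with the same numbers in [Allouche et al., 2024]. Theorem 2.4 covers their Theorems 2.4 and 2.5.

### 2.1 Probabilistic setting

Let $P$ and $W$ be positive random variables, with arbitrary dependence, such that $\mathbb E[W]$ and $\mathbb E[WP]$ are finite. Fix $\alpha\in(0,1)$ and put $a:=\alpha\vee(1-\alpha)$.

**Model-based definitions.** The weighted distribution function, quantile and average price are

$$F_{\mathtt W}(y):=\frac{\mathbb E[W\mathbf 1_{\{P\le y\}}]}{\mathbb E[W]},\qquad q:=\inf\{y:F_{\mathtt W}(y)\ge\alpha\},\qquad \mathtt{WAP}:=\frac{\mathbb E[WP]}{\mathbb E[W]}.$$

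**Data-based definitions.** For i.i.d. copies $(P_i,W_i)_{i=1}^n$ of $(P,W)$, the estimators are

$$\widehat q_n:=\inf\left\{y:\frac{\sum_{i=1}^n W_i\mathbf 1_{\{P_i\le y\}}}{\sum_{i=1}^n W_i}\ge\alpha\right\},\qquad \widehat{\mathtt{WAP}}_n:=\frac{\sum_{i=1}^n W_iP_i}{\sum_{i=1}^n W_i}.$$

The weighted median is the case $\alpha=1/2$.

**Remark 2.1.** We use the conventions $c/0=+\infty$ for $c>0$, and $c/\infty=0$. A bound below is then trivially true if its deviation parameter $\zeta$ is zero or if it contains an infinite norm. The proofs leave these cases aside.

### 2.2 Statistical fluctuations, error bounds

The assumptions are those of the original paper, with $X$ a nonnegative random variable.

- $(\mathbf{H0})$: $F_{\mathtt W}$ has a density $f_{\mathtt W}$, taken to be zero on $(-\infty,0)$.
- $(\mathbf H^\kappa_X)$: $\mathbb E[X^\kappa]<\infty$.
- $(\mathbf H^\Gamma_X)$: $\mathbb E[e^{cX}]<\infty$ for some $c>0$.
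- $(\mathbf H^{\mathbf G}_X)$: $\mathbb E[e^{cX^2}]<\infty$ for some $c>0$.

**Theorem 2.2** (Asymptotic fluctuations)**.** *Suppose that $(\mathbf{H0})$ and $(\mathbf H^2_W)$ hold, and that $f_{\mathtt W}$ is continuous and positive at $q$. Then*

$$\sqrt n\,(\widehat q_n-q)\Rightarrow\mathcal N\left(0,\frac{\mathbb E[W^2(\alpha-\mathbf 1_{\{P\le q\}})^2]}{(\mathbb E[W]f_{\mathtt W}(q))^2}\right).\tag{2.1}$$

*Under $(\mathbf H^2_W)$ and $(\mathbf H^2_{WP})$,*

$$\sqrt n\,(\widehat{\mathtt{WAP}}_n-\mathtt{WAP})\Rightarrow\mathcal N\left(0,\frac{\mathbb E[W^2(P-\mathtt{WAP})^2]}{\mathbb E[W]^2}\right).\tag{2.2}$$

For the non-asymptotic results, fix $n\ge1$ and $x>0$, and write $h:=x/\sqrt n$. The four probabilities to be bounded are

$$\mathcal Q_n^+:=\mathbb P(\widehat q_n-q>h),\qquad \mathcal Q_n^-:=\mathbb P(\widehat q_n-q\le-h),$$

$$\mathcal W_n^\pm:=\mathbb P\big(\pm(\widehat{\mathtt{WAP}}_n-\mathtt{WAP})\ge h\big).$$

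Under $(\mathbf{H0})$, set

$$\zeta_\pm:=x\,\mathbb E[W]\int_0^1f_{\mathtt W}(q\pm uh)\,\mathrm du.$$

**Theorem 2.3** (Deviation bounds under heavy-tail assumptions)**.** *Let $\kappa>2$ and define*

$$B(\zeta,X):=4\,\frac{2^\kappa\,\mathbb E[X^\kappa]}{n^{\kappa/2-1}\zeta^\kappa}+\exp\left(-\frac{\kappa^2}{4}\,\frac{\zeta^2}{e^\kappa\,\mathbb E[X^2]}\right).\tag{2.3}$$

*Under $(\mathbf{H0})$ and $(\mathbf H^\kappa_W)$,*

$$\mathcal Q_n^\pm\le B(\zeta_\pm,\,aW).\tag{2.4}$$

*Under $(\mathbf H^\kappa_W)$ and $(\mathbf H^\kappa_{WP})$,*

$$\mathcal W_n^\pm\le B\big(x\mathbb E[W],\,W|P-\mathtt{WAP}\mp h|\big).\tag{2.5}$$

For $L\ge0$, define $\Psi_L$ on $[0,\infty)$ and its Orlicz norm by

$$\Psi_L\left(s+\tfrac L2s^2\right):=e^{s^2}-1\quad(s\ge0),\qquad \|X\|_{\Psi_L}:=\inf\{c>0:\mathbb E[\Psi_L(|X|/c)]\le1\}.\tag{2.6}$$

For $L>0$, solving $u=s+Ls^2/2$ gives $s=(\sqrt{1+2Lu}-1)/L$, so this is the Bernstein-Orlicz norm of [van de Geer and Lederer, 2013]. For $L=0$ we get the sub-Gaussian function $\Psi_G(u)=e^{u^2}-1$. Each $\Psi_L$ is increasing and convex, so the norm is monotone in $|X|$ and satisfies the triangle inequality. A finite positive infimum in (2.6) is attained, by monotone convergence.

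**Theorem 2.4** (Deviation bounds under sub-gamma or sub-Gaussian assumptions)**.** *The norm $\|X\|_{\Psi_L}$ is finite under $(\mathbf H^\Gamma_X)$ if $L>0$, and under $(\mathbf H^{\mathbf G}_X)$ if $L=0$. For every $L\ge0$, under $(\mathbf{H0})$,*

$$\mathcal Q_n^\pm\le\exp\left(-\frac{\zeta_\pm^2}{(2+L)^2\,a^2\,\|W\|_{\Psi_L}^2}\right).\tag{2.7}$$

*For every $L\ge 0$, with or without $(\mathbf{H0})$,*

$$\mathcal W_n^\pm\le\exp\left(-\frac{(x\mathbb E[W])^2}{(2+L)^2\big(\|W(P-\mathtt{WAP})\|_{\Psi_L}+h\|W\|_{\Psi_L}\big)^2}\right).\tag{2.8}$$

### 2.3 Comparison with the original bounds

Theorem 2.2 is the original limit theorem, unchanged. To compare the deviation bounds, write (2.7) and (2.8) as $\exp(-\zeta^2/(C\tau^2))$, where $(\zeta,\tau)$ is respectively

$$\big(\zeta_\pm,\ a\|W\|_{\Psi_L}\big)\qquad\text{and}\qquad\big(x\mathbb E[W],\ \|W(P-\mathtt{WAP})\|_{\Psi_L}+h\|W\|_{\Psi_L}\big).$$

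The original inequalities have the same form as ours and differ only as shown in Table 1.

| Original inequalities | Constant | [Allouche et al., 2024] | This note |
|---|---|---|---|
| Heavy tails, (2.13)–(2.16) | leading factor of the polynomial term | $(1+2/\kappa)^\kappa$ | $4$ |
| Heavy tails, (2.13)–(2.16) | leading factor in the exponent | $2/(\kappa+2)^2$ | $\kappa^2/4$ |
| Sub-gamma, (2.17)–(2.19) | $C$ | $4(1+L)^2D^2$ | $(2+L)^2$ |
| Sub-Gaussian, (2.20)–(2.22) | $C$ | $8$ | $4$ |

Table 1: Constants in the deviation bounds. Here $D>1$ is the bracket that is squared in the denominators of the original (2.17)–(2.19).

Each row is an improvement. For the first, Bernoulli's inequality gives $(1+2/\kappa)^{\kappa/2}\ge2$. For the second, $\kappa^2/4>1>2/(\kappa+2)^2$. The last two are immediate. Hence Theorems 2.3 and 2.4 imply all ten original inequalities, for every admissible $n$, $x$, $\alpha$, $\kappa$ and $L$.

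The original (2.22) is stated under sub-gamma assumptions, although it involves sub-Gaussian norms. By Remark 2.1, our (2.8) with $L=0$ covers it under either assumption.

## 3 Conclusion

All the deviation bounds of [Allouche et al., 2024] follow from Markov's inequality and pointwise estimates of $e^u-1-u$. The sub-gamma bound takes the same form as the sub-Gaussian one, with no Bernstein correction factor. This applies in particular to the weights $W=\log(1+V/\mathrm{median}(V))$ behind the Robust Weighted Median, as soon as the volume $V$ has a finite moment of some positive order. The gains concern constants rather than rates, and we do not claim that the new constants are optimal.

# A Proofs of main theoretical results

## A.1 General identities on weighted quantiles and weighted mean

The weighted empirical distribution function is nondecreasing and right-continuous. Therefore, for every real $y$,

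$$\widehat q_n\le y\iff\sum_{i=1}^nW_i(\alpha-\mathbf 1_{\{P_i\le y\}})\le0.\tag{A.1}$$

For the mean, the definition gives

$$\widehat{\mathtt{WAP}}_n-\mathtt{WAP}=\frac{\sum_{i=1}^nW_i(P_i-\mathtt{WAP})}{\sum_{i=1}^nW_i}.\tag{A.2}$$

Each of the four deviation probabilities is thus at most

$$p:=\mathbb P(Y_1+\dots+Y_n\ge0),$$

where the $Y_i$ are i.i.d. copies of the following variable $Y$:

$$\begin{aligned}
&\text{for }\mathcal Q_n^\pm:&&Y=\pm W(\alpha-\mathbf 1_{\{P\le q\pm h\}}),&&|Y|\le aW,&&\zeta:=\zeta_\pm;\\
&\text{for }\mathcal W_n^\pm:&&Y=\pm W(P-\mathtt{WAP})-hW,&&|Y|=W|P-\mathtt{WAP}\mp h|,&&\zeta:=x\mathbb E[W].
\end{aligned}\tag{A.3}$$

In all cases $\mathbb E[Y]=-\zeta/\sqrt n$. For quantiles this uses $F_{\mathtt W}(q)=\alpha$, which holds because $F_{\mathtt W}$ is continuous under $(\mathbf{H0})$.

We need two facts about $\phi(u)=e^u-1-u$. First, Taylor's formula gives

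$$\phi(u)=u^2g(u),\qquad\text{where } g(u):=\int_0^1(1-t)e^{tu}\,\mathrm dt\ \text{ is positive and increasing on }\mathbb R.\tag{A.4}$$

Note that $g(0)=1/2$ and $g(1)=e-2<1$. Second, for i.i.d. copies $Z_i$ of an integrable variable $Z$ and for $\lambda\ge0$, Markov's inequality and $1+u\le e^u$ give

$$\mathbb P(Z_1+\dots+Z_n\ge0)\le\mathbb E[e^{\lambda Z}]^n\le\exp\big(n\lambda\,\mathbb E[Z]+n\,\mathbb E[\phi(\lambda Z)]\big).\tag{A.5}$$

## A.2 Proof of Theorem 2.2

**Proof of (2.1).** Here $x$ is any real number, and $h=x/\sqrt n$. By (A.1), $\mathbb P(\sqrt n(\widehat q_n-q)\le x)=\mathbb P(T_n\le R_n)$, where

$$T_n:=\frac1{\sqrt n}\sum_{i=1}^nW_i(\alpha-\mathbf 1_{\{P_i\le q\}}),\qquad R_n:=\frac1{\sqrt n}\sum_{i=1}^nW_i(\mathbf 1_{\{P_i\le q+h\}}-\mathbf 1_{\{P_i\le q\}}).$$

The summands of $T_n$ have mean zero, so the i.i.d. CLT gives $T_n\Rightarrow\mathcal N(0,\sigma^2)$ with $\sigma^2:=\mathbb E[W^2(\alpha-\mathbf 1_{\{P\le q\}})^2]>0$. Moreover,

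$$\mathbb E[R_n]=\sqrt n\,\mathbb E[W]\big(F_{\mathtt W}(q+h)-F_{\mathtt W}(q)\big)\to x\,\mathbb E[W]f_{\mathtt W}(q),$$

$$\mathrm{Var}[R_n]\le\mathbb E[W^2\mathbf 1_{\{|P-q|\le|h|\}}]\to0.$$

The last limit holds by dominated convergence, since $(\mathbf{H0})$ forces $W\mathbf 1_{\{P=q\}}=0$ almost surely. By Slutsky's lemma, $\mathbb P(T_n\le R_n)$ tends to $\mathbb P\big(\mathcal N(0,\sigma^2)\le x\,\mathbb E[W]f_{\mathtt W}(q)\big)$, which is (2.1). □

**Proof of (2.2).** In (A.2), apply the i.i.d. CLT to the numerator divided by $\sqrt n$, and the law of large numbers to the denominator divided by $n$. Slutsky's lemma gives the result. □

## A.3 Proof of Theorem 2.3

By (A.3), it suffices to prove $p\le B(\zeta,|Y|)$. This inequality is unchanged when $Y$ and $\zeta$ are multiplied by the same positive constant, so we may assume $n\mathbb E[Y]=-2$, that is, $\zeta=2/\sqrt n$. It then reads

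$$p\le4m+e^{-1/v},\qquad\text{where } m:=n\,\mathbb E[|Y|^\kappa],\quad v:=\frac{e^\kappa}{\kappa^2}\,n\,\mathbb E[Y^2].$$

Put $z:=m+e^{-1/v}$. If $z\ge1$ there is nothing to prove. Otherwise define $\lambda$ by $e^{-\lambda}=z$, so that $0<\lambda\le1/v$. For every $y\le1$,

$$\phi(\lambda y)\le\frac{e^\kappa}{\kappa^2}\lambda^2y^2+e^\lambda|y|^\kappa.\tag{A.6}$$

Indeed, if $\lambda y\le\kappa$, the first term suffices because $g(\lambda y)\le g(\kappa)\le e^\kappa/\kappa^2$. If $\kappa<\lambda y\le\lambda$, the second term suffices: $e^u/u^\kappa$ increases on $[\kappa,\infty)$, so $e^{\lambda y}\le e^\lambda y^\kappa$.

Apply (A.5) and (A.6) to $Z=\min(Y,1)$, which satisfies $Z\le Y$ and $|Z|\le|Y|$:

$$\mathbb P(Z_1+\dots+Z_n\ge0)\le\exp(-2\lambda+v\lambda^2+me^\lambda)\le z\,e^{m/z}\le z+2m.$$

The second step uses $v\lambda\le1$, and the third uses $e^u\le1+2u$ for $u=m/z\in[0,1]$. Finally, the probability that some $Y_i$ exceeds $1$ is at most $n\,\mathbb P(Y>1)\le m$. Hence $p\le z+3m=4m+e^{-1/v}$. □

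## A.4 Proof of Theorem 2.4

**Finiteness of the norms.** By (2.6), $\Psi_L(u)\le e^{2u/L}-1$ for $L>0$, and $\Psi_0(u)=e^{u^2}-1$. Under the corresponding assumption on $X$, dominated convergence gives $\mathbb E[\Psi_L(X/c)]\to0$ as $c\to\infty$. □

**Proof of (2.7) and (2.8).** By (A.3), $\|Y\|_{\Psi_L}$ is at most $a\|W\|_{\Psi_L}$ for quantiles, and at most $\|W(P-\mathtt{WAP})\|_{\Psi_L}+h\|W\|_{\Psi_L}$ for means. It therefore suffices to prove

$$p\le\exp\left(-\frac{\zeta^2}{(2+L)^2\|Y\|_{\Psi_L}^2}\right).$$

Rescale $Y$ and $\zeta$ so that $\|Y\|_{\Psi_L}=2/(2+L)$. The claim becomes $p\le e^{-\zeta^2/4}$. Define $S\ge0$ by

$$|Y|=\frac{2S+LS^2}{2+L}.$$

Then $\mathbb E[e^{S^2}-1]\le1$ by (2.6), and $|Y|\le\max(S,S^2)$. If $S\le1$, then $\phi(|Y|)\le S^2g(1)\le e^{S^2}-1$. If $S>1$, then $\phi(|Y|)\le\phi(S^2)\le e^{S^2}-1$. Consequently

$$\mathbb E[\phi(|Y|)]\le1.\tag{A.7}$$

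Take $\lambda:=-\mathbb E[Y]/2=\zeta/(2\sqrt n)$. This parameter is at most $1$, because $g\ge1/2$ on $[0,\infty)$ and so

$$4\lambda^2\le\mathbb E[Y^2]\le2\,\mathbb E[\phi(|Y|)]\le2.$$

Thus $g(\lambda Y)\le g(|Y|)$, which gives $\phi(\lambda Y)\le\lambda^2\phi(|Y|)$. By (A.5) and (A.7),

$$p\le\exp(-2n\lambda^2+n\lambda^2)=e^{-\zeta^2/4}.\qquad\square$$
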